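\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exa}[dfn]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\allowdisplaybreaks

\title{A Transfer Principle for Linear Convergence of Inertial Type Algorithms for Strongly Monotone Variational and Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

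\maketitle

\begin{abstract}
\noindent Linear rates for inertial projection algorithms are usually proved one algorithm at a time. We deduce them from the behaviour of the algorithm on merely monotone problems. Consider any consistent explicit algorithm with finite memory and constant coefficients, built from linear combinations, operator evaluations and proximal steps. Suppose that it converges weakly to a solution, with successive differences tending to zero, on every solvable monotone $L_0$-Lipschitz mixed variational inequality in Hilbert space. We prove that, for each $L<L_0$, its last iterate then solves $\mu$-strongly monotone $L$-Lipschitz problems in $O((L/\mu)\log(1/\varepsilon))$ iterations, which is the optimal order. No Lyapunov function and no rate are assumed. The same holds for varying coefficients, and for algorithms analysed only with projections, if stability and decay of the residuals are uniform. We also rewrite every strongly monotone Lipschitz quasi-variational inequality whose projections are $\lambda$-Lipschitz in the parameter, with $\lambda<\mu/L$, as an explicit strongly monotone equation. Applied to this equation, each of the above algorithms solves the quasi-variational inequality in a single loop of $O(\frac{L}{\mu-\lambda L}\log(1/\varepsilon))$ iterations. The implied constants depend only on the algorithm, $L_0$ and $L/L_0$.
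\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $\A:H\to H$, and let $K:H\rightrightarrows H$ have nonempty closed convex values. The \textit{quasi-variational inequality} (QVI) asks for a point $x_*\in K(x_*)$ with
\begin{equation}\label{eq:QVI}
\langle \A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).
\end{equation}
A constant map $K(x)\equiv K$ gives the variational inequality (VI). The VI is an instance of the inclusion
\begin{equation}\label{eq:MI}
0\in\A(x_*)+\B(x_*),
\end{equation}
with $\B$ the normal cone operator of $K$. When $\B$ is the subdifferential of a convex function, \eqref{eq:MI} is a mixed VI.\\

\noindent
Projection algorithms for \eqref{eq:QVI} are commonly studied for a $\mu$-strongly monotone and $L$-Lipschitz operator $\A$, under the condition
\begin{equation}\label{eq:lambda}
\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|,\qquad x,y,z\in H,
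\end{equation}
of Noor and Oettli \cite{NO}. Extragradient, relaxed and inertial algorithms were analysed in \cite{AJM,MJN,SGS}. Yao, Jolaoso and Shehu \cite{YJS} observed that the inertial algorithms in this literature come with convergence theorems but without linear rates. They proposed the iteration
\begin{equation}\label{eq:YJS}
\left\{\begin{array}{l}
z_{k+1}=(1-\theta_k)z_k+\theta_kx_k,\\[1mm]
y_k=z_{k+1}+\frac{1-2\theta_k}{\theta_k}(z_{k+1}-z_k),\\[1mm]
x_{k+1}=P_{K(y_k)}(y_k-\gamma\A(y_k)),
\end{array}\right.
\end{equation}
in which $\theta_k$ varies freely in a compact subinterval of $(0,1)$, and obtained linear convergence for $\lambda<1-\sqrt{1-\mu^2/L^2}$. The resulting iteration bound is no better than $(L/\mu)^2\log(1/\varepsilon)$ in order. Nesterov and Scrimali \cite{NS} reach the larger range $\lambda<\mu/L$ by solving a sequence of VIs, at the price of an inner loop and an additional logarithmic factor. For moving sets $K(x)=c(x)+K$, Wachsmuth \cite{W} reduces the QVI to a VI for the implicitly defined operator $\A\circ(I-c)^{-1}$.\\

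\noindent
The gap noticed in \cite{YJS} is also present for VIs. Many algorithms are known to converge weakly when $\A$ is monotone, and a linear rate under strong monotonicity is then a separate theorem. Such theorems exist for the extragradient method \cite{Tseng95}, the forward-reflected-backward method \cite{MT} and a family of extra-point schemes \cite{HZ}, and new ones continue to appear \cite{Shehu26}. The best order available to first-order methods is $(L/\mu)\log(1/\varepsilon)$ \cite{ZHZ}. These proofs rest on a Lyapunov inequality for the algorithm at hand. The search for such an inequality can be automated \cite{UBTG}, but it has to be repeated for each algorithm.\\

\noindent
We ask whether the gap can be real. Can an algorithm converge on all monotone problems and yet fail to have a linear rate of optimal order on the strongly monotone ones? Under the hypotheses below, it cannot.\\

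\noindent
{\bf Our Contributions.}
\begin{itemize}
\item We consider a general explicit scheme with bounded coefficients. It may have any finite number of inertial terms, of either sign, and any finite number of evaluations and projections per iteration. If it is uniformly stable on monotone $L_0$-Lipschitz problems and its mean residual tends to zero uniformly, however slowly, then it has complexity $O((L/\mu)\log(1/\varepsilon))$ for each $L<L_0$ (Theorem \ref{th1}). There are versions for cocoercive operators and for line searches.
\item For constant coefficients, qualitative information is enough. Weak convergence to a solution and vanishing successive differences, on all monotone $L_0$-Lipschitz mixed VIs that have a solution, imply the same complexity (Theorem \ref{th2}). One may replace mixed VIs by equations, or by general monotone inclusions, in both hypothesis and conclusion.
\item For $\lambda<\mu/L$, we turn the strongly monotone Lipschitz QVI \eqref{eq:QVI}, \eqref{eq:lambda} into an explicit equation with condition number at most $32L/(\mu-\lambda L)$ (Theorem \ref{th3}). Every algorithm that satisfies our hypotheses for monotone Lipschitz equations thereby becomes a single-loop QVI algorithm of complexity $O(\frac{L}{\mu-\lambda L}\log(1/\varepsilon))$ (Corollary \ref{cor:qvi}). This improves the range and the order in \cite{YJS}, and it removes the inner loop and the logarithmic factor in \cite{NS}.
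\end{itemize}

\noindent
The main idea is to use the strong monotonicity of $\A$ to attach one extra real coordinate to the problem, while keeping the problem monotone. This coordinate has no effect on the original iterates, but it is driven away from its equilibrium for as long as they stay away from $x_*$. Slow convergence on the original problem would therefore contradict stability on the enlarged one.

The earlier results closest in spirit that we know of are the estimates of Hairer and Zennaro \cite{HaZe} for contractive implicit Runge--Kutta methods. Two of our auxiliary tools are borrowed. Complex analysis has been applied to algorithms on linear problems in \cite{Azizian,Golowich}, and ultraproducts are a known way of making convergence statements uniform \cite{AI}.\\

\noindent
\textbf{Outline.} Section \ref{sec:pre} fixes notation and proves two lemmas. Section \ref{sec:main} contains the general scheme and the three theorems. Section \ref{sec:ex} treats particular algorithms, including \eqref{eq:YJS}, and Section \ref{sec:end} concludes.

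\section{Preliminaries}\label{sec:pre}

\begin{dfn}
An operator $\A:H\to H$ is
\begin{itemize}
\item $L$-Lipschitz if $\|\A(x)-\A(y)\|\le L\|x-y\|$ for all $x,y$;
\item $\mu$-strongly monotone if $\langle\A(x)-\A(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$;
\item $1/L$-cocoercive if $L\langle\A(x)-\A(y),x-y\rangle\ge\|\A(x)-\A(y)\|^2$ for all $x,y$.
\end{itemize}
\end{dfn}

\noindent
The constants $\mu,L$ of a strongly monotone Lipschitz operator $\A$ always satisfy $0<\mu\le L$. For a maximal monotone operator $\B$ and $\gamma>0$, the resolvent $J_{\gamma\B}=(I+\gamma\B)^{-1}$ is nonexpansive. It is the projection $P_K$ if $\B$ is the normal cone operator of $K$, and a proximal map if $\B$ is a subdifferential. We put $J_{0\B}:=I$.

We use the following standard facts \cite{BC}. A monotone operator $\B$ is maximal if $I+\B$ is onto (Minty). A maximal monotone operator is the subdifferential of a proper lower semicontinuous convex function if and only if it is cyclically monotone (Rockafellar). If $\A$ is strongly monotone and Lipschitz and $\B$ is maximal monotone, then \eqref{eq:MI} has exactly one solution.

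Throughout, $\F(L)$ denotes one of two classes, fixed once and for all: the monotone $L$-Lipschitz operators, or the $1/L$-cocoercive operators. Similarly, $\mathfrak B$ denotes one of four classes:
\begin{itemize}
\item[(B1)] the zero operators;
\item[(B2)] the normal cone operators of nonempty closed convex sets;
\item[(B3)] the subdifferentials of proper lower semicontinuous convex functions;
\item[(B4)] all maximal monotone operators.
\end{itemize}
Each of them contains (B1). A \emph{problem of level $L$} is an inclusion \eqref{eq:MI}, in any real Hilbert space, that has a solution and satisfies $\A\in\F(L)$, $\B\in\mathfrak B$.

The first lemma provides the extra coordinate.

\begin{lem}\label{lem:lift}
Let $\A\in\F(L)$ be $\mu$-strongly monotone, let $L<L_0$, and put $\epsilon:=\frac14(1-L/L_0)$. Let $\phi:H\to\R$ be $1$-Lipschitz, and let $R\ge1$ and $\nu>0$ satisfy $\nu R^2\le\epsilon\mu$. Then the operator
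\[
\widetilde\A(x,t):=\big(\A(x),\ \nu(t-R\phi(x))\big)
\]
on $H\times\R$ belongs to $\F(L_0)$.
\end{lem}

\begin{proof}
Fix two points of $H\times\R$ and let $\Delta$ denote differences between values at these points. Put $X=\|\Delta x\|$ and $Y=|\Delta t|$, and let $g$ be the last component of $\Delta\widetilde\A$. Then
\begin{equation}\label{eq:g}
g\,\Delta t\ge\nu Y^2-\nu RXY\ge\frac\nu2(Y^2-R^2X^2),\qquad g^2\le2\nu^2(Y^2+R^2X^2).
\end{equation}
Since $\langle\Delta\A,\Delta x\rangle\ge\mu X^2\ge\nu R^2X^2$, the operator $\widetilde\A$ is monotone. Since $\nu\le\nu R\le\epsilon L$,
\[
\|\Delta\widetilde\A\|^2\le L^2(1+2\epsilon^2)(X^2+Y^2)\le L_0^2(X^2+Y^2),
\]
where we used $L(1+2\epsilon)\le L_0$. This settles the Lipschitz class.

Now let $\A$ be $1/L$-cocoercive. Then $L_0\langle\Delta\A,\Delta x\rangle\ge\|\Delta\A\|^2+4\epsilon L_0\mu X^2$. Also $2\nu^2\le L_0\nu/2$, so \eqref{eq:g} gives $L_0\,g\,\Delta t-g^2\ge-L_0\nu R^2X^2$. Adding the two inequalities, we get
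\[
L_0\langle\Delta\widetilde\A,(\Delta x,\Delta t)\rangle-\|\Delta\widetilde\A\|^2\ge L_0(4\epsilon\mu-\nu R^2)X^2\ge0.\qedhere
\]
\end{proof}

\noindent The second lemma converts \eqref{eq:lambda} into approximate monotonicity of normal vectors.

\begin{lem}\label{lem:normal}
Let $K_1,K_2\subset H$ be nonempty closed convex sets such that $\|P_{K_1}(z)-P_{K_2}(z)\|\le\delta$ for all $z\in H$. Given $z_1,z_2\in H$, put $p_i=P_{K_i}(z_i)$ and $u_i=z_i-p_i$. Then
\[
\langle u_1-u_2,p_1-p_2\rangle\ge-\delta\|u_1-u_2\|.
\]
\end{lem}

\begin{proof}
The function
\[
\psi_i(z):=\sup_{p\in K_i}\Big\{\langle z,p\rangle-\tfrac12\|p\|^2\Big\}=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,K_i)^2
\]
has gradient $P_{K_i}$. Hence $\psi_1-\psi_2$ is $\delta$-Lipschitz, and for $t>0$,
\[
\psi_1(tu_1)+\psi_2(tu_2)-\psi_2(tu_1)-\psi_1(tu_2)\ge-\delta t\|u_1-u_2\|.
\]
We have $\psi_i(tu_i)\le t\langle u_i,p_i\rangle$, because $u_i$ is normal to $K_i$ at $p_i$. We also have $\psi_i(tu_j)\ge t\langle u_j,p_i\rangle-\frac12\|p_i\|^2$. Therefore
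\[
t\langle u_1-u_2,p_1-p_2\rangle+\tfrac12\|p_1\|^2+\tfrac12\|p_2\|^2\ge-\delta t\|u_1-u_2\|.
\]
Divide by $t$ and let $t\to\infty$.
\end{proof}

\section{Main Results}\label{sec:main}

Fix integers $1\le m<n$. A \emph{tableau} is a family of real numbers $\omega=(\alpha_{ji},\beta_{ji})$, indexed by $m<j\le n$ and $1\le i<j$, that satisfies the consistency conditions
\begin{equation}\label{eq:cons}
\sum_{i<j}\alpha_{ji}=1,\qquad \gamma_j:=\sum_{i<j}\beta_{ji}\ge0 .
\end{equation}
An algorithm is specified by a nonempty set $\Omega$ of allowed sequences $(\omega_k)_{k\ge0}$ of tableaux. We require that all their entries have a common bound, and that deleting the first term of an allowed sequence leaves an allowed sequence. The algorithm has \emph{constant coefficients} if $\Omega$ consists of one constant sequence.

\begin{algorithm}[H]
\caption{General Inertial Type Projection Algorithm}\label{alg}
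\begin{algorithmic}[1]
\State Select $(\omega_k)=(\alpha^k_{ji},\beta^k_{ji})\in\Omega$ and a state $s_0\in H^m$. Let $k=0$.
\State Write $s_k=(v_k^1,\dots,v_k^m)$. For $j=m+1,\dots,n$, compute
\begin{equation}\label{eq:stage}
v_k^j=J_{\gamma_j^k\B}\Big(\sum_{i<j}\alpha_{ji}^kv_k^i-\sum_{i<j}\beta_{ji}^k\A(v_k^i)\Big).
\end{equation}
\State Put $s_{k+1}=(v_k^{n-m+1},\dots,v_k^n)$, increase $k$ by one, and repeat from 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
For a VI, a stage with $\gamma_j>0$ ends with a projection and a stage with $\gamma_j=0$ does not. Inertial steps, relaxations, copies of earlier points and Tseng's correction \cite{Tseng00} are stages of the second kind. An algorithm that stores an old value of $\A$ is represented by storing the old point. Thus the extragradient, Popov, reflected gradient, forward-reflected-backward and fixed-step golden ratio algorithms have this form. So do their relaxed and multi-step inertial variants, and \eqref{eq:YJS} for a constant set. By \eqref{eq:cons}, if all components of $s_k$ equal one solution, then so do all $v_k^j$.
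\end{rem}

\noindent
We call an execution of Algorithm \ref{alg} a \emph{run}. Every tail of a run is again a run. We give $H^m$ the norm $\|s\|^2=\frac1m\sum_i\|v^i\|^2$ and identify $x\in H$ with $(x,\dots,x)$. Fix $L_0>0$. For the analysis only, we introduce the test point
\[
v_k^0:=J_{\B/L_0}\big(v_k^1-\A(v_k^1)/L_0\big),
\]
so that $\|v_k^1-v_k^0\|$ is the usual fixed point residual at $v_k^1$. For a solution $x_*$, define the \emph{error} and the \emph{residual} of the run by
\[
d_k:=\|s_k-x_*\|,\qquad r_k:=\max_{0\le i,j\le n}\|v_k^i-v_k^j\|.
\]
The triangle inequality gives
\begin{equation}\label{eq:tri}
d_k\le\|v_k^i-x_*\|+r_k\qquad(0\le i\le n).
\end{equation}

\begin{asm}\label{asm}
There are $C\ge1$ and numbers $\eta_N\to0$ such that, for every problem of level $L_0$, every solution $x_*$ and every run,
\begin{align}
d_k&\le Cd_0\qquad\ \ (k\ge0),\tag{S}\label{S}\\
\frac1N\sum_{k<N}r_k&\le\eta_Nd_0\qquad(N\ge1).\tag{R}\label{R}
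\end{align}
\end{asm}

\noindent
This assumption does not involve strong monotonicity, and it prescribes no speed for $\eta_N$. The usual Fej\'er type proofs of weak convergence supply it; see Example \ref{ex:yjs}.

\begin{thm}\label{th1}
Let Assumption \ref{asm} hold. There is $c>0$, depending only on the algorithm and $L_0$, with the following property. If $L<L_0$, $\A\in\F(L)$ is $\mu$-strongly monotone and $\B\in\mathfrak B$, then every run satisfies
\begin{equation}\label{eq:rate}
\|s_k-x_*\|\le2C\exp\Big(-c\Big(1-\frac L{L_0}\Big)\frac{\mu}{L_0}\,k\Big)\|s_0-x_*\|,\qquad k\ge0,
\end{equation}
where $x_*$ is the solution of \eqref{eq:MI}.
\end{thm}

\noindent
We first study the algorithm on a scalar equation with forcing terms $f_k^i\in\R$. Given $\nu>0$ and $(\omega_k)\in\Omega$, consider
\begin{equation}\label{eq:forced}
t_k^j=\sum_{i<j}\alpha_{ji}^kt_k^i-\nu\sum_{i<j}\beta_{ji}^k(t_k^i-f_k^i),\qquad m<j\le n,
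\end{equation}
with states $\xi_k=(t_k^1,\dots,t_k^m)$ and $\xi_{k+1}=(t_k^{n-m+1},\dots,t_k^n)$.

\begin{lem}\label{lem:scalar}
Let Assumption \ref{asm} hold. There are $T,D>0$, depending only on the algorithm and $L_0$, such that the following is true. If $N$ is a positive integer and $\nu=TL_0/N\le L_0/4$, then every solution of \eqref{eq:forced} satisfies
\[
\|\xi_N\|\le\frac14\|\xi_0\|+\frac DN\sum_{k<N}\max_i|f_k^i|.
\]
\end{lem}

\begin{proof}
Take $H=\mathbb C=\R^2$, $\B=0$ and $\A(x)=\zeta x$ with $\zeta\in\mathbb C$. Then $s_k=\Phi_{k,l}(\zeta)s_l$ for $k\ge l$, where $\Phi_{k,l}$ is an $m\times m$ matrix polynomial. If $|\zeta-L_0/2|\le L_0/2$, then $L_0\operatorname{Re}\zeta\ge|\zeta|^2$. So $\A$ is $1/L_0$-cocoercive and lies in $\F(L_0)$ for either choice of the class. By \eqref{S},
\begin{equation}\label{eq:outer}
\|\Phi_{k,l}(\zeta)\|\le C\qquad\text{for }|\zeta-L_0/2|\le L_0/2 .
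\end{equation}

Next let $|\zeta-L_0/2|=L_0/4$. Then $r_k\ge|v_k^1-v_k^0|=|\zeta v_k^1|/L_0\ge|v_k^1|/4$, and \eqref{eq:tri} gives $d_k\le5r_k$. Choose $N_0$ with $10C\eta_{N_0}\le1$. By \eqref{R}, some $k<N_0$ has $d_k\le5\eta_{N_0}d_0$. Applying \eqref{S} from that time on gives $d_{N_0}\le d_0/2$. The same holds for every tail, so
\[
\|\Phi_{N,0}(\zeta)\|\le2C\,2^{-N/N_0}\qquad\text{for }|\zeta-L_0/2|=L_0/4 .
\]

Apply Hadamard's three circles theorem to the polynomials $\langle\Phi_{N,0}(\zeta)\xi,\xi'\rangle$, where $\xi,\xi'$ are unit vectors of $\mathbb C^m$. For $0<\nu\le L_0/4$, the point $\zeta=\nu$ lies on the intermediate circle of radius $L_0/2-\nu$. There the inner circle has weight $-\log_2(1-2\nu/L_0)$. Hence
\[
\|\Phi_{N,0}(\nu)\|\le2C\Big(1-\frac{2\nu}{L_0}\Big)^{N/N_0}\le2C\exp\Big(-\frac{2\nu N}{L_0N_0}\Big).
\]
With $T:=\frac12N_0\ln(8C)$ and $\nu=TL_0/N$, the right-hand side equals $1/4$.

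Finally, \eqref{eq:forced} is linear with bounded coefficients. So there is $D_0>0$ such that, for all $0<\nu\le L_0$ and all $N$,
\begin{equation}\label{eq:duhamel}
\xi_N=\Phi_{N,0}(\nu)\xi_0+\sum_{k<N}\Phi_{N,k+1}(\nu)e_k,\qquad\|e_k\|\le D_0\frac{\nu}{L_0}\max_i|f_k^i| .
\end{equation}
By \eqref{eq:outer}, the lemma holds with $D:=CD_0T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Put $R:=8C^2$ and $\epsilon:=\frac14(1-L/L_0)$. Choose $N_1$ such that $8CD\eta_N\le1$ for all $N\ge N_1$, and set
\begin{equation}\label{eq:N}
N:=\max\Big\{N_1,\Big\lceil\frac{TR^2L_0}{\epsilon\mu}\Big\rceil\Big\},\qquad\nu:=\frac{TL_0}N .
\end{equation}
Then $\nu R^2\le\epsilon\mu$, and in particular $\nu\le L_0/4$. We claim that every run satisfies
\begin{equation}\label{eq:half}
d_N\le d_0/2 .
\end{equation}

Suppose that \eqref{eq:half} fails for some run. Then $d_0>0$. Applying \eqref{S} to the tails of the run, we obtain
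\[
d_k\ge\delta:=\frac{d_0}{2C}\qquad(0\le k\le N).
\]
Define $\phi(x):=\min\{\|x-x_*\|,\delta\}$. This function is $1$-Lipschitz and vanishes at $x_*$. By \eqref{eq:tri},
\begin{equation}\label{eq:phi}
|\phi(v_k^i)-\delta|\le r_k\qquad(0\le k\le N,\ 1\le i\le n).
\end{equation}

Let $\widetilde\A$ be the operator of Lemma \ref{lem:lift}, and let $\widetilde\B(x,t):=\B(x)\times\{0\}$. Then $\widetilde\A\in\F(L_0)$ and $\widetilde\B\in\mathfrak B$, and $(x_*,0)$ is a zero of $\widetilde\A+\widetilde\B$. Run the algorithm on this enlarged problem, with the same tableaux, from the state $(s_0,0)$. The first component of $\widetilde\A$ does not depend on $t$, and $J_{\gamma\widetilde\B}(x,t)=(J_{\gamma\B}(x),t)$. Hence the $H$-component of the new run is exactly the given run. Its real component solves \eqref{eq:forced} with $\xi_0=0$ and $f_k^i=R\phi(v_k^i)$. Condition \eqref{S} for the enlarged problem gives
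\begin{equation}\label{eq:small}
\|\xi_N\|\le Cd_0 .
\end{equation}

On the other hand, $\sum_i\alpha^k_{ji}=1$, so the numbers $t_k^j-R\delta$ solve \eqref{eq:forced} with forcing $R(\phi(v_k^i)-\delta)$. By Lemma \ref{lem:scalar}, \eqref{eq:phi} and \eqref{R},
\[
\|\xi_N-R\delta\|\le\frac{R\delta}4+\frac{DR}N\sum_{k<N}r_k\le R\delta\Big(\frac14+2CD\eta_N\Big)\le\frac{R\delta}2 .
\]
Thus $\|\xi_N\|\ge R\delta/2=2Cd_0$, which contradicts \eqref{eq:small}. This proves \eqref{eq:half}.

Apply \eqref{eq:half} to consecutive blocks of length $N$, and \eqref{S} to the last incomplete block. This gives $d_k\le2C\,2^{-k/N}d_0$. By \eqref{eq:N}, $N\le(N_1+TR^2+1)L_0/(\epsilon\mu)$. Hence \eqref{eq:rate} holds with $c=\ln2/(4(N_1+TR^2+1))$.
\end{proof}

\begin{rem}\label{rem:sharp}$\,$\\
(a) Replacing $(\A,\B,\beta_{ji},L_0)$ by $(t\A,t\B,\beta_{ji}/t,tL_0)$, $t>0$, changes no run. So the constants depend only on the dimensionless coefficients $\alpha_{ji}$ and $L_0\beta_{ji}$. For a fixed ratio $L/L_0$, \eqref{eq:rate} is the bound $O((L/\mu)\log(1/\varepsilon))$ for reducing the error by the factor $\varepsilon$.\\[1mm]
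(b) The direct way to use \eqref{R} is through the error bound $d_k=O(L_0/\mu)\,r_k$. That argument needs $\eta_N=O(\mu/L_0)$ to halve the error. For the typical value $\eta_N\asymp N^{-1/2}$, it gives only the order $(L_0/\mu)^2$. The proof above needs $\eta_N$ only to fall below a constant that is independent of $\mu$.\\[1mm]
(c) No algorithm covered by the theorem has a better order in $\mu$. Take $\nu=\mu$ and $f_k^i=t_k^i=1$ in \eqref{eq:duhamel}. It follows that the run for $\A(x)=\mu x$ on $\R$, started at $1$, has $d_k\ge1-CD_0\mu k/L_0$.\\[1mm]
(d) Stability is necessary. Suppose that a bound of the form \eqref{eq:rate} holds for all strongly monotone operators in $\F(L)$. Given any problem of level $L$ with solution $x_*$, and $0<t<1$, put
\[
\A_t(x):=(1-t)\A(x)+t\big(\A(x_*)+L(x-x_*)\big).
\]
This operator is $tL$-strongly monotone, lies in $\F(L)$, and keeps $x_*$ as a solution. Each iterate depends continuously on $t$. Letting $t\downarrow0$ gives $d_k\le2Cd_0$ for the given problem.
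\end{rem}

\noindent
The same proof covers step sizes chosen by a local Lipschitz test. Fix $0<\ell\le L_0$ and a set $E$ of pairs of indices in $\{1,\dots,n\}$. Attach a threshold $\ell(\omega)\ge\ell$ to each tableau. Call a run \emph{$\tau$-admissible} if
\[
\|\A(v_k^i)-\A(v_k^j)\|\le\tau\,\ell(\omega_k)\|v_k^i-v_k^j\|\qquad\text{for all }k\ge0,\ (i,j)\in E .
\]

\begin{cor}\label{cor:ls}
Suppose that Assumption \ref{asm} holds for $1$-admissible runs only, and let $0<\tau<1$. Then the conclusion of Theorem \ref{th1} holds for all $\tau$-admissible runs, with $c$ depending also on $\tau$ and $\ell$.
\end{cor}

\begin{proof}
Tails of admissible runs are admissible, and all runs for $\A(x)=\zeta x$ with $|\zeta|\le\ell$ are $1$-admissible. In the proof of Lemma \ref{lem:scalar}, use the circles with centre $\ell/2$ and radii $\ell/2$ and $\ell/4$. On the inner circle we now have $d_k\le(1+4L_0/\ell)r_k$. After enlarging $N_0$ accordingly, we obtain the lemma for $\nu\le\ell/4$.

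In \eqref{eq:N}, replace $\epsilon$ by $(1-\tau)\epsilon\ell/L_0$. Then $\nu\le\nu R\le(1-\tau)\ell/4$, so the last component of $\widetilde\A$ is $(1-\tau)\ell$-Lipschitz. Hence the enlarged run is $1$-admissible whenever the given run is $\tau$-admissible. The rest of the proof is unchanged.
\end{proof}

\noindent We next show that, for constant coefficients, no estimate needs to be assumed.

\begin{thm}\label{th2}
Let Algorithm \ref{alg} have constant coefficients, and let $\mathfrak B$ be one of the classes {\rm(B1)}, {\rm(B3)}, {\rm(B4)}. Suppose that for every problem of level $L_0$ and every run there is a solution $\bar x$ such that
\begin{equation}\label{eq:qual}
s_k\rightharpoonup(\bar x,\dots,\bar x)\qquad\text{and}\qquad\|s_{k+1}-s_k\|\to0 .
\end{equation}
Then Assumption \ref{asm} holds. Consequently, \eqref{eq:rate} holds for every $L<L_0$, every $\mu$-strongly monotone $\A\in\F(L)$ and every $\B\in\mathfrak B$.
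\end{thm}

\begin{proof}
\emph{Step 1: normalization.} Given a problem with solution $x_*$ and a number $t>0$, put
\[
\A'(x):=t\big(\A(x_*+x/t)-\A(x_*)\big),\qquad\B'(x):=t\big(\B(x_*+x/t)+\A(x_*)\big).
\]
For the three classes in the theorem, this is again a problem of level $L_0$. (In case (B1), note that $\A(x_*)=0$.) By \eqref{eq:cons}, the points $t(v_k^j-x_*)$, $0\le j\le n$, form a run for it. So we may rescale runs freely, and we may work with \emph{normalized} problems, for which $x_*=0$ and $\A(0)=0\in\B(0)$. For these, all resolvents fix $0$, and \eqref{eq:stage} gives
\begin{equation}\label{eq:C1}
\|v_k^j\|\le C_1\|s_k\|\qquad(0\le j\le n)
\end{equation}
with a constant $C_1$ that does not depend on the problem.

\emph{Step 2: sums and ultraproducts.} Let $(H_l,\A_l,\B_l)$ be a finite or infinite sequence of normalized problems of level $L_0$. Let $H$ be the Hilbert direct sum of the $H_l$. For an infinite sequence, $H$ may instead be their ultraproduct along a free ultrafilter $\mathcal U$. This is the Hilbert space of bounded sequences, with inner product $\lim_{\mathcal U}\langle x_l,y_l\rangle$, modulo sequences of norm zero.

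In both cases, define $\A$ componentwise. Then $\A\in\F(L_0)$. Let the graph of $\B$ consist of all pairs in $H\times H$ represented by sequences $(x_l)$, $(u_l)$ with $u_l\in\B_l(x_l)$. The operator $\B$ is monotone. It is cyclically monotone, or zero, if all $\B_l$ are. Since $\|J_{\gamma\B_l}(z)\|\le\|z\|$, applying the resolvents componentwise shows that $I+\gamma\B$ is onto and that $J_{\gamma\B}$ acts componentwise. By the theorems of Minty and Rockafellar, $\B\in\mathfrak B$. We thus obtain a normalized problem of level $L_0$ on which the algorithm acts componentwise.

\emph{Step 3: proof of \eqref{S}.} A run with $d_0=0$ is constant. If \eqref{S} fails for every $C$, then Step 1 provides, for each $l\ge1$, a run for a normalized problem with $d_0=2^{-l}$ and $\sup_kd_k\ge2^l$. The direct sum of these runs is an unbounded run. This contradicts \eqref{eq:qual}, because weakly convergent sequences are bounded.

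\emph{Step 4: proof of \eqref{R}.} Let $\eta_N$ be the supremum of $\frac1N\sum_{k<N}r_k$ over all runs for normalized problems with $d_0=1$. It is finite by \eqref{S} and \eqref{eq:C1}. Suppose that $\eta_N\not\to0$. Then there are $\eta>0$, integers $N_l\to\infty$ and, for each $l$, such a run $(v_{l,k}^j)$ whose mean residual over $k<N_l$ is at least $\eta$.

Take the tails of the $l$-th run that start at times $0,\dots,N_l-1$. Rescale each by $N_l^{-1/2}$ and form their direct sum. The resulting run $(V_{l,k}^j)$ has an initial state of norm at most $C$, and
\begin{equation}\label{eq:window}
\|V_{l,k}^i-V_{l,k}^j\|^2=\frac1{N_l}\sum_{k'=k}^{k+N_l-1}\|v_{l,k'}^i-v_{l,k'}^j\|^2 .
\end{equation}
The summands are uniformly bounded, by \eqref{S} and \eqref{eq:C1}. So \eqref{eq:window} differs from its value at $k=0$ by $O(k/N_l)$. Moreover, the Cauchy--Schwarz inequality gives $\sum_{i,j}\|V_{l,0}^i-V_{l,0}^j\|^2\ge\eta^2$.

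Let $(V_k^j)$ be the ultraproduct of these runs, with states $S_k$. Then every distance $\|V_k^i-V_k^j\|$ is independent of $k$, and
\begin{equation}\label{eq:pos}
\sum_{0\le i,j\le n}\|V_0^i-V_0^j\|^2\ge\eta^2 .
\end{equation}
In particular, $\|S_{k+1}-S_k\|^2=\frac1m\sum_{i=1}^m\|V_k^{n-m+i}-V_k^i\|^2$ is independent of $k$. By \eqref{eq:qual} it is zero. Hence $S_k$ is constant and equals its weak limit $(\bar x,\dots,\bar x)$, where $\bar x$ is a solution. Then $V_0^j=\bar x$ for $0\le j\le n$, which contradicts \eqref{eq:pos}.
\end{proof}

\noindent
We now return to the QVI \eqref{eq:QVI}. Put $q:=\mu/L$. For $w=(x,y)\in H\times H$, define
\begin{equation}\label{eq:Q}
\begin{gathered}
p:=P_{K(x)}(x+y),\qquad e:=\frac1L\A(x)+x+y-p,\\
\Q(w):=\big(e,\ qe+p-x\big).
\end{gathered}
\end{equation}
One evaluation of $\Q$ costs one evaluation of $\A$ and one projection, and it does not require knowledge of $\lambda$. For a constant set, and without the term $qe$, this is the classical augmented Lagrangian operator of the constraint $x\in K$ (cf.\ \cite{Rock}). The term $qe$ compensates for the motion of the set.

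\begin{thm}\label{th3}
Let $\A$ be $\mu$-strongly monotone and $L$-Lipschitz, and let \eqref{eq:lambda} hold with $\lambda\le\mu/L$. The zeros of $\Q$ are exactly the points $(x_*,-\A(x_*)/L)$ with $x_*$ a solution of \eqref{eq:QVI}. The operator $\Q$ is $8$-Lipschitz, and
\begin{equation}\label{eq:Qmon}
\langle\Q(w)-\Q(w'),w-w'\rangle\ge\frac14\Big(\frac\mu L-\lambda\Big)\|w-w'\|^2\qquad(w,w'\in H\times H).
\end{equation}
\end{thm}

\begin{proof}
The equation $\Q(w)=0$ means that $e=0$ and $p=x$. Equivalently, $y=-\A(x)/L$ and $x=P_{K(x)}(x-\A(x)/L)$. The last equation is the fixed point form of \eqref{eq:QVI}.

Put $a:=\A(x)/L$, $u:=x+y-p$ and $h:=p-x$. Then
\[
e=a+u,\qquad y=u+h,\qquad\Q(w)=(e,qe+h).
\]
Let $\Delta$ denote differences between values at $w$ and $w'$. The map $I-P_{K(x)}$ is nonexpansive and $\lambda\le1$, so \eqref{eq:lambda} gives $\|\Delta u\|\le2\|\Delta x\|+\|\Delta y\|$. Hence $\|\Delta e\|\le\sqrt{10}\,\|\Delta w\|$ and $\|\Delta h\|\le\sqrt8\,\|\Delta w\|$. Since $q\le1$,
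\[
\|\Delta\Q\|\le\sqrt2\,\|\Delta e\|+\|\Delta h\|\le(\sqrt{20}+\sqrt8)\|\Delta w\|\le8\|\Delta w\| .
\]

Using $y=u+h$ and $p=x+h$, we find
\begin{align*}
\langle\Delta\Q,\Delta w\rangle
&=\langle\Delta a+\Delta u,\Delta x\rangle+\langle\Delta h+q\Delta e,\Delta u+\Delta h\rangle\\
&=\langle\Delta a,\Delta x\rangle+\langle\Delta u,\Delta p\rangle+\|\Delta h\|^2+q\langle\Delta e,\Delta u\rangle+q\langle\Delta e,\Delta h\rangle .
\end{align*}
Strong monotonicity gives $\langle\Delta a,\Delta x\rangle\ge q\|\Delta x\|^2$. Lemma \ref{lem:normal}, with $\delta=\lambda\|\Delta x\|$, gives
\[
\langle\Delta u,\Delta p\rangle\ge-\frac\lambda2\big(\|\Delta x\|^2+\|\Delta u\|^2\big).
\]
Finally, $\|\Delta e-\Delta u\|=\|\Delta a\|\le\|\Delta x\|$, and so
\begin{align*}
2\langle\Delta e,\Delta u\rangle&\ge\|\Delta e\|^2+\|\Delta u\|^2-\|\Delta x\|^2,\\
2\langle\Delta e,\Delta h\rangle&\ge-\|\Delta e\|^2-\|\Delta h\|^2 .
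\end{align*}
Combining these four estimates, we obtain
\[
\langle\Delta\Q,\Delta w\rangle\ge\frac{q-\lambda}2\big(\|\Delta x\|^2+\|\Delta u\|^2\big)+\Big(1-\frac q2\Big)\|\Delta h\|^2 .
\]
Now \eqref{eq:Qmon} follows from $1-\frac q2\ge\frac{q-\lambda}2$ and $\|\Delta y\|^2\le2\|\Delta u\|^2+2\|\Delta h\|^2$.
\end{proof}

\begin{cor}\label{cor:qvi}
Suppose that Algorithm \ref{alg} satisfies Assumption \ref{asm}, or the hypotheses of Theorem \ref{th2}, for monotone $L_0$-Lipschitz equations. Let $\A$ be $\mu$-strongly monotone and $L$-Lipschitz, with $L$ arbitrary, and let \eqref{eq:lambda} hold with $\lambda<\mu/L$. Then every run for the equation $\frac{L_0}{16}\Q(w)=0$ satisfies
\[
\|s_k-w_*\|\le2C\exp\Big(-\frac c{128}\,\frac{\mu-\lambda L}{L}\,k\Big)\|s_0-w_*\|.
\]
Here $w_*=(x_*,-\A(x_*)/L)$, the point $x_*$ is the unique solution of \eqref{eq:QVI}, and $C,c$ are the constants of Theorem \ref{th1}.

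If $\lambda=\mu/L$, the QVI has a solution, and the hypotheses of Theorem \ref{th2} hold, then the $x$-components of the iterates still converge weakly to a solution.
\end{cor}

\begin{proof}
By Theorem \ref{th3}, the operator $\frac{L_0}{16}\Q$ is $\frac{L_0}2$-Lipschitz and $\frac{L_0}{64}(q-\lambda)$-strongly monotone. For $\lambda<q$ it therefore has a unique zero, and Theorem \ref{th1} applies. For $\lambda=q$ it is monotone and has a zero, so \eqref{eq:qual} applies.
\end{proof}

\section{Examples}\label{sec:ex}

The examples are analytical; no numerical experiments are reported. They show how the hypotheses are checked. For an individual algorithm, a direct proof of a linear rate may of course also be possible.

\begin{exa}[Reusing published convergence theorems]
Let $\A$ be monotone and $L$-Lipschitz, let $\B$ be maximal monotone, and let \eqref{eq:MI} have a solution. The relaxed inertial forward-backward-forward algorithm is
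\[
\left\{\begin{array}{l}
y_k=x_k+\alpha(x_k-x_{k-1}),\qquad p_k=J_{\gamma\B}(y_k-\gamma\A(y_k)),\\[1mm]
x_{k+1}=(1-\rho)y_k+\rho\big(p_k-\gamma(\A(p_k)-\A(y_k))\big).
\end{array}\right.
\]
Its iterates converge weakly to a solution, with $\|x_{k+1}-x_k\|\to0$, if
\[
0\le\alpha<1,\qquad0<\gamma L<1,\qquad0<\rho<\frac{2(1-\alpha)^2}{(1+\gamma L)(2\alpha^2-\alpha+1)};
\]
see \cite[Proposition 5 and Theorem 3]{BSV}. The shadow Douglas--Rachford algorithm
\[
x_{k+1}=J_{\gamma\B}(x_k-\gamma\A(x_k))-\gamma(\A(x_k)-\A(x_{k-1}))
\]
has the same two properties if $0<\gamma L<1/3$; see \cite[Theorem 3 and its proof]{CMT}.

Both algorithms are instances of Algorithm \ref{alg} with $s_k=(x_{k-1},x_k)$. The conditions involving $L$ are strict, so they remain true for some $L_0>L$. By Theorem \ref{th2}, both algorithms have complexity $O((L/\mu)\log(1/\varepsilon))$ on strongly monotone problems, at every point of these parameter ranges. By Corollary \ref{cor:qvi}, both also yield QVI algorithms for all $\lambda<\mu/L$.
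\end{exa}

\begin{exa}[The inertial rule of \cite{YJS}]\label{ex:yjs}
Let $\theta_k$ vary in a compact subinterval of $(0,1)$, and let $\gamma_k$ vary in a compact subinterval of $(0,\infty)$. As noted in \cite{YJS}, the first two lines of \eqref{eq:YJS} give $y_k=(1-\theta_k)x_k+\theta_kz_k$. We keep these two lines and replace the third by Tseng's step
\begin{equation}\label{eq:tseng}
p_k=J_{\gamma_k\B}(y_k-\gamma_k\A(y_k)),\qquad x_{k+1}=p_k-\gamma_k(\A(p_k)-\A(y_k)).
\end{equation}
This is Algorithm \ref{alg} with $m=2$ and $(v_k^1,\dots,v_k^6)=(x_k,z_k,y_k,p_k,x_{k+1},z_{k+1})$. Consider a problem of level $L_0$ and a run that satisfies
\begin{equation}\label{eq:test}
\gamma_k\|\A(p_k)-\A(y_k)\|\le\sigma\|p_k-y_k\|\qquad(k\ge0)
\end{equation}
for a fixed $\sigma\in(0,1)$. The vector
\[
u_k:=(y_k-p_k)/\gamma_k+\A(p_k)-\A(y_k)
\]
lies in $(\A+\B)(p_k)$, so $\langle u_k,p_k-x_*\rangle\ge0$. Since $x_{k+1}=y_k-\gamma_ku_k$, we obtain Tseng's inequality
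\begin{align*}
\|x_{k+1}-x_*\|^2&=\|y_k-x_*\|^2-\|y_k-p_k\|^2+\|x_{k+1}-p_k\|^2-2\gamma_k\langle u_k,p_k-x_*\rangle\\
&\le\|y_k-x_*\|^2-(1-\sigma^2)\|y_k-p_k\|^2 .
\end{align*}
Expanding the convex combinations $y_k$ and $z_{k+1}$, as in \cite{YJS}, gives
\[
2d_{k+1}^2\le2d_k^2-2\theta_k(1-\theta_k)\|x_k-z_k\|^2-(1-\sigma^2)\|y_k-p_k\|^2 .
\]
Hence \eqref{S} holds with $C=1$. Also $p_k=J_{\B/L_0}(p_k-(\A(p_k)-u_k)/L_0)$, so $\|v_k^0-p_k\|\le2\|x_k-p_k\|+\|u_k\|/L_0$. It follows that $r_k=O(\|x_k-z_k\|+\|y_k-p_k\|)$. Thus $\sum_kr_k^2=O(d_0^2)$, and \eqref{R} holds with $\eta_N=O(N^{-1/2})$.

If $\sup_k\gamma_kL_0<1$, then \eqref{eq:test} is automatic and Theorem \ref{th1} applies. If \eqref{eq:test} is enforced by a line search, choose $\sigma'\in(\sigma,1)$ and apply Corollary \ref{cor:ls} with $\ell(\omega_k)=\sigma'/\gamma_k$ and $\tau=\sigma/\sigma'$.

For the QVI, we take $\B=0$, the operator $\Q$ and a fixed $0<\gamma<1/8$. This gives the following iteration in $H\times H$:
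\[
\left\{\begin{array}{l}
Z_{k+1}=(1-\theta_k)Z_k+\theta_kX_k,\\[1mm]
Y_k=Z_{k+1}+\frac{1-2\theta_k}{\theta_k}(Z_{k+1}-Z_k),\\[1mm]
X_{k+1}=Y_k-\gamma\,\Q\big(Y_k-\gamma\,\Q(Y_k)\big).
\end{array}\right.
\]
It allows the same inertial factors as \eqref{eq:YJS}. By Theorems \ref{th1} and \ref{th3}, with $8<L_0<1/\gamma$, its complexity is $O(\frac L{\mu-\lambda L}\log(1/\varepsilon))$ for every $\lambda<\mu/L$.

The unmodified step $x_{k+1}=p_k$, with a fixed $0<\gamma<2/L_0$, satisfies Assumption \ref{asm} for the cocoercive class. Indeed, the forward-backward map is then averaged \cite{BC}, which gives Tseng's inequality with another positive constant in place of $1-\sigma^2$. So Theorem \ref{th1} also covers \eqref{eq:YJS} itself for a constant set and a cocoercive operator.
\end{exa}

\begin{exa}[The bound on $\lambda$]
Uniqueness can fail at $\lambda=\mu/L$ (cf.\ \cite{W}), so the constant in \eqref{eq:Qmon} has to vanish there. Let $H=\mathbb C$ and $\cos\vartheta=\mu/L$, and put
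\[
\A(x)=Le^{i\vartheta}x,\qquad K(x)=(\cos\vartheta)e^{i\vartheta}x+V,\qquad V=ie^{i\vartheta}\R .
\]
Then $\A$ is $\mu$-strongly monotone and $L$-Lipschitz, and \eqref{eq:lambda} holds with $\lambda=\mu/L$. For real $x$ we have $x-(\cos\vartheta)e^{i\vartheta}x=-i(\sin\vartheta)e^{i\vartheta}x\in V$ and $\A(x)\perp V$. Thus every real $x$ solves \eqref{eq:QVI}.
\end{exa}

\section{Conclusion}\label{sec:end}

For schemes of the form of Algorithm \ref{alg}, uniform stability and uniform decay of the mean residual on monotone $L_0$-Lipschitz problems force a linear rate of optimal order on strongly monotone problems with $L<L_0$. For constant coefficients, the qualitative statement \eqref{eq:qual} for equations, mixed VIs or monotone inclusions is enough. Through the operator \eqref{eq:Q}, the same algorithms solve strongly monotone Lipschitz QVIs linearly in the whole range $\lambda<\mu/L$.

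Three limitations remain. First, Theorem \ref{th2} gives no numerical value for the constants, whereas the constants in Theorem \ref{th1} are determined by $C$, $(\eta_N)$ and the coefficients. Second, Theorem \ref{th2} excludes the class (B2), which is not preserved by Step 1 of its proof; an algorithm analysed only with projections must be checked against Assumption \ref{asm}. Third, we do not know whether the condition $\|s_{k+1}-s_k\|\to0$ can be dropped from \eqref{eq:qual}.

\end{document}
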